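# Optimal Hiring with Few Skill Levels: The Exponent Is Linear under ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** A requester hires workers to answer a binary question and combines their independent answers by optimal weighted voting. Liu, Shen and Shen showed that, when the $n$ workers have $L$ skill levels, the committee chosen by the optimal auction can be found in $O(2^Ln^{2L})$ steps. We show that this exponent can be improved by at most a constant factor unless the Exponential Time Hypothesis (ETH) fails. We also show that the problem is W[1]-hard in $L$. Both results concern exact optimization, with accuracies and costs given in binary. They hold on instances where the accuracy of every relevant committee can be computed in polynomial time. Finally, we give an algorithm that lowers the exponent from $2L$ to $L+O(1)$.

**Keywords:** Crowdsourcing system · Auction · Parameterized complexity · Lower bound

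## 1 Introduction

On a crowdsourcing platform, a requester can improve the quality of an answer by paying several workers for their opinions. The workers differ in skill and in the prices they ask. If the requester hires them through an auction, she must find the committee with the best trade-off between accuracy and cost.

Liu, Shen and Shen [10] studied this problem for a binary question. They derived the optimal auction and proved that computing the accuracy of a committee is #P-hard. They then considered platforms with only $L$ skill levels and gave an algorithm that takes $O(2^Ln^{2L})$ steps.

There is good reason to hope for a much better algorithm. Within a level, the requester hires the cheapest workers first. She therefore chooses only $L$ integers, and her cost is a separable convex function of them. Many problems of this form can be solved in time $f(L)$ times a fixed polynomial [2].

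In this paper, we show that exact optimal hiring is not one of them unless FPT = W[1]. Under ETH, we prove that the exponent of the running time must grow linearly in $L$. We also halve the exponent of the known algorithm. The lower bounds do not come from the difficulty of computing accuracy: in our instances, all serious candidates can be evaluated in polynomial time.

Our instances consist of two experts and a crowd of nearly identical workers. Majority voting within the crowd gives a concave term, which enforces linear equations on the numbers of hired workers. Near-ties between the crowd and the experts give a much smaller convex term. This term cancels the convexity of the costs, and the prices can then restrict a level's headcount to an arbitrary list. Hiring thus encodes linear systems whose variables take values in lists, and we prove a tight lower bound for such systems.

### 1.1 Related Works

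The closest work is [10], whose model we use. It builds on Myerson's auction theory [12] and on the weighted majority rule of Nitzan and Paroush [13]. Budgeted versions of the problem are known as jury selection, and were shown to be NP-hard by Cao et al. [3] for majority voting and by Zheng et al. [16] for Bayesian voting. Dean et al. [5] proved NP-hardness for a related query design problem with many labels. The accuracy of a committee is an affine function of a total variation distance between product distributions, and computing such distances is #P-hard [1]. These results leave the number of skill levels unrestricted. To our knowledge, no lower bound in terms of $L$ was known.

Another line of work obtains fixed-parameter algorithms for inputs with few distinct numbers [7], or with few types and arbitrary prices [2]. Our result shows a limit of this approach.

For lower bounds, Marx's theorem [11] can replace our Sect. 4, but it gives only the exponent $\Omega(L/\log L)$. The tight bound of Pătraşcu and Williams [14] for $k$-SUM uses numbers that are too large to serve as headcounts. To avoid the logarithmic loss, we use vector-valued variables with linear constraints, as do Guruswami et al. [8], together with the standard fact that the Fourier transform diagonalizes cyclic shifts. Our algorithm uses the coordinate-by-coordinate summation of Yates [15].

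## 2 Model

The two possible answers are equally likely. Worker $i$ is correct with known probability $a_i\in[1/2,1]$, independently of the other workers and of the true answer. The *skill levels* are the distinct values of $a_i$.

Fix a committee $C$. For $W\subseteq C$, write $\overline W=C\setminus W$. The probability that exactly the workers in $W$ are wrong is
$$P(W)=\prod_{i\in W}(1-a_i)\prod_{i\in \overline W}a_i .$$
The requester chooses the more likely answer, so her accuracy is $A(C)=\frac12\sum_W\max\{P(W),P(\overline W)\}$. We work with the *gain*
$$\Gamma(C)=2A(C)-1=\frac12\sum_{W\subseteq C}\bigl|P(W)-P(\overline W)\bigr|. \tag{1}$$
Adding a worker never lowers the gain, since his answer can be ignored.

The requester receives $R$ for a correct answer and $-R$ otherwise. The optimal auction [10, Mechanism 1] converts each reported cost into an ironed virtual cost, which we denote by $c_i\ge0$. It then hires a committee maximizing
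$$U(C)=R\,\Gamma(C)-\sum_{i\in C}c_i .$$

**Definition 1 (Optimal Hiring).** *An instance $I$ lists $R$ and the pairs $(a_i,c_i)$ of $n$ workers as binary rationals. Its length is $|I|$. The search version asks for a committee maximizing $U$. The decision version asks whether $\max_C U(C)\ge\tau$ for a given rational $\tau$.*

Our reduction passes through the following problem.

**Definition 2 (List System).** *The input is an integer matrix $M$ with $k$ columns in binary, an integer $H$ in unary, and lists $S_1,\dots,S_k\subseteq\{-H,\dots,H\}$. The question is whether $Mu=0$ for some $u\in S_1\times\dots\times S_k$.*

ETH asserts that, for some $\epsilon>0$, 3-SAT on $\nu$ variables cannot be decided in time $O(2^{\epsilon\nu})$. We use two known results.

**Theorem 1 ([6]; [4, 9]).** *Clique is W[1]-hard when parameterized by the clique size. Under ETH, there is $\epsilon_0>0$ such that 3-colorability of $\nu$-vertex graphs of maximum degree at most four cannot be decided in time $O(2^{\epsilon_0\nu})$.*

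## 3 Problem Analysis

In this section, we estimate the gain of two experts together with a crowd. Throughout, $N=2m+1$ is a sufficiently large odd integer, and all hidden constants are absolute. Let
$$\rho=1+\frac1N,\qquad a=\frac{\rho^2}{1+\rho^2},\qquad b=1-a,\qquad q=\frac{\rho^{N-4}}{1+\rho^{N-4}},\qquad \mu=2q(1-q).$$
Then $a-b=\Theta(1/N)$, both $a^N$ and $b^N$ are $\Theta(2^{-N})$, and $1/2<q<3/4$. Moreover,
$$q^2/(1-q)^2=(a/b)^{N-4}. \tag{2}$$

Let $E$ consist of two *experts* of accuracy $q$. Let $C$ be a set of at most $2N$ *ordinary* workers with accuracies $a+\varepsilon_i$, where
$$\sum_{i\in C}|\varepsilon_i|\le\xi\le2^{-N/2}.$$
We write $\varepsilon(W)=\sum_{i\in W}\varepsilon_i$. Both $P(W)$ and $\overline W$ refer to the committee $C$. By (2), two agreeing experts balance a lead of about $N-4$ ordinary votes.

**Observation 1.** *Let $y_W=(1-q)^2P(W)-q^2P(\overline W)$. Then*
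$$\Gamma(C\cup E)=2q-1+\mu\,\Gamma(C)+2\sum_{W\subseteq C}\max\{y_W,0\}. \tag{3}$$

*Proof.* Split the sum (1) for $C\cup E$ according to the experts' answers. The two cases where they disagree contribute $q(1-q)\Gamma(C)$ each. The two cases where they agree contribute $\frac12\sum_W|y_W|$ each. Now use $|y|=-y+2\max\{y,0\}$ and $-\sum_Wy_W=2q-1$. □

### 3.1 The Size of the Crowd

Let $\Gamma_s$ be the gain of $s$ workers of accuracy exactly $a$. One more such worker helps only when the others tie. Hence $\Gamma_{2j}=\Gamma_{2j-1}$ for $j\ge1$, as in [10, Lemma 3], and
$$\Gamma_{2j+1}-\Gamma_{2j}=\Delta_j:=\binom{2j}{j}(ab)^j(a-b)\qquad(j\ge0).$$
We have $\Delta_{j+1}/\Delta_j\le1-1/(2j+2)$ and $\Delta_m=\Theta(N^{-3/2})$. Define
$$c_0=\mu(\Delta_m+\Delta_{m+1})/4,\qquad U_0=2q-1+\mu\Gamma_N-c_0N .$$
The next lemma shows that a price of $c_0$ per head forces the crowd to have size $N$.

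**Lemma 1.** *If $|C|\ne N$, then $\Gamma(C\cup E)-c_0|C|\le U_0-\Omega(N^{-5/2})$.*

*Proof.* Setting every $\varepsilon_i$ to zero changes the distribution of the set of wrong workers by at most $\xi$ in total variation. By (1), it changes the gain by at most $2\xi$. So we may assume that all $\varepsilon_i=0$.

By (2), $y_W>0$ then requires $|C|-2|W|>N-4$. For the random set $W$ of wrong workers, $|C|-2|W|$ is a sum of at most $2N$ independent signs and has mean $O(1)$. Since $y_W\le P(W)$, Hoeffding's inequality shows that the last term of (3) is at most $2^{-\Omega(N)}$.

It remains to compare the values $\Psi(s)=\mu\Gamma_s-c_0s$. Put $\kappa=\mu(\Delta_m-\Delta_{m+1})/2$. The difference
$$\Psi(2j+1)-\Psi(2j-1)=\mu\Delta_j-2c_0$$
is at least $\kappa$ for $1\le j\le m$, and at most $-\kappa$ for $j>m$. Also $\Psi(2j)=\Psi(2j-1)-c_0$ for $j\ge1$, and $\Psi(0)<\Psi(1)$. Thus every $s\ne N$ satisfies
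$$\Psi(N)-\Psi(s)\ge\min\{\kappa,c_0\}=\Omega(N^{-5/2}).\qquad\square$$

### 3.2 Crowds of Size $N$

For crowds of the right size we need a finer estimate. Define
$$g_1=2\mu\binom{2m}{m}(ab)^m,\qquad g_2=\frac{\mu\Delta_m}{2ab},\qquad \theta=(1-q)^2a^{N-3}b .$$
Thus $g_1=O(1)$, $g_2=\Theta(N^{-3/2})$ and $\theta=\Theta(2^{-N})$.

**Lemma 2.** *There are rationals $z_0,z_1=O(N^22^{-N})$, depending only on $N$ and computable in time polynomial in $N$, such that whenever $|C|=N$,*
$$\begin{aligned}\Gamma(C\cup E)={}&U_0+z_0+\sum_{i\in C}\bigl(c_0+g_1\varepsilon_i+g_2\varepsilon_i^2\bigr)-g_2\,\varepsilon(C)^2+z_1\varepsilon(C)\\&+\theta\sum_{\{i,j\}\subseteq C}\bigl|\varepsilon(C)-2\varepsilon_i-2\varepsilon_j\bigr|+O\bigl(\xi^3+N^22^{-N}\xi^2\bigr).\end{aligned}$$
*The last sum is over unordered pairs of distinct workers.*

*Proof.* For $|W|=w$, expanding the product gives
$$P(W)=a^{N-w}b^w\Bigl(1+\frac{\varepsilon(\overline W)}a-\frac{\varepsilon(W)}b+O(\xi^2)\Bigr). \tag{4}$$
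In particular, $P(W)/P(\overline W)=(a/b)^{N-2w}(1+O(\xi))$. Since $\xi=o(1/N)$, this has two consequences. First, simple majority is optimal for $C$ alone, because $N$ is odd. Second, by (2), $y_W>0$ for $w\le1$ and $y_W<0$ for $w\ge3$.

We begin with the term $\mu\Gamma(C)$ of (3). The probability that the majority is correct is a multilinear polynomial in the accuracies. At $(a,\dots,a)$, each first derivative equals $\binom{2m}{m}(ab)^m$. With $X\sim\mathrm{Bin}(2m-1,a)$, each mixed second derivative equals
$$\Pr[X=m-1]-\Pr[X=m]=-\frac{\Delta_m}{2ab}.$$
A derivative in $j$ distinct variables is an alternating sum of $2^j$ probabilities. So the terms of order at least three total at most $\sum_{j\ge3}(2\xi)^j=O(\xi^3)$. Therefore
$$\mu\Gamma(C)=\mu\Gamma_N+g_1\varepsilon(C)-g_2\Bigl(\varepsilon(C)^2-\sum_{i\in C}\varepsilon_i^2\Bigr)+O(\xi^3).$$

The last term of (3) is exactly
$$2\sum_{|W|\le1}y_W+\sum_{|W|=2}y_W+\sum_{|W|=2}|y_W|. \tag{5}$$
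Substitute (4) in the first two sums. They have $O(N^2)$ terms, with prefactors $O(2^{-N})$. Summing $\varepsilon(W)$ or $\varepsilon(\overline W)$ over all sets of a given size gives a fixed multiple of $\varepsilon(C)$. Hence these two sums equal
$$z_0+z_1\varepsilon(C)+O(N^22^{-N}\xi^2),$$
with $z_0,z_1$ as stated.

For $|W|=2$, equation (2) gives $(1-q)^2a^{N-2}b^2=q^2a^2b^{N-2}=ab\theta$. Using (4) and $1/a+1/b=1/(ab)$, we obtain
$$y_W=\theta\bigl(\varepsilon(C)-2\varepsilon(W)\bigr)+O(2^{-N}\xi^2).$$
Substituting these estimates in (3) proves the lemma. □

## 4 Hardness of Linear Systems with Lists

The variables of a list system will become numbers of workers. We therefore need hard systems with both few variables and small values.

**Theorem 2.** *List System is W[1]-hard when parameterized by $k$. Moreover, there is an absolute constant $\alpha$ with the following property. Fix a prime $p\ge5$ and let $r=p-1$. For all sufficiently large $\nu$, 3-colorability of a $\nu$-vertex graph of maximum degree at most four reduces in time $2^{\alpha\nu/r}$ to a list system with $7r$ variables.*

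Before proving the theorem, we distribute the edges evenly. Partition the vertices into groups $V_i$, $i\in\mathbb Z_r$, each of size at most $s=\lceil\nu/r\rceil$. We will assign each edge to a *checker* $t\in\mathbb Z_r$. Let $V_{i,t}$ be the set of vertices of $V_i$ incident to an edge assigned to $t$.

**Lemma 3.** *An assignment with $|V_{i,t}|\le12s/r+2$ for all $i,t$ can be found in polynomial time.*

*Proof.* Assign the edges one at a time. Call $t$ *full* for $i$ if currently $|V_{i,t}|\ge12s/r$. Since $\sum_t|V_{i,t}|\le4s$, at most $r/3$ checkers are full for any group. So the next edge can go to a checker that is full for neither endpoint's group. This adds at most two vertices to any set. □

*Proof of Theorem 2.* To encode a clique of size $k_0$ in a graph on $\{0,\dots,\nu-1\}$, take variables $u_1,\dots,u_{k_0}$ whose lists are the vertex set. For $i<j$, add a variable $u_{ij}$ with list $\{x+\nu y:x\text{ is adjacent to }y\}$ and the equation $u_{ij}=u_i+\nu u_j$. This proves W[1]-hardness. The second statement takes three steps.

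*Step 1: messages.* Take the assignment of Lemma 3 and put $\ell=\lceil(12s/r+2)\log_p3\rceil$. Encode the maps $V_{i,t}\to\{0,1,2\}$, which we call colorings, injectively in $\mathbb F_p^\ell$ by a change of base.

Consider vectors $x_i,y_i\in(\mathbb F_p^\ell)^{\mathbb Z_r}$ for $i\in\mathbb Z_r$. The block $x_i[j]$ is the message from group $i$ to checker $i+j$. The graph is 3-colorable if and only if the following conditions can be met together.

- **(a)** For each $i$, some coloring of $V_i$ has its restriction to $V_{i,i+j}$ encoded by $x_i[j]$ for every $j$.
- **(b)** For each $t$, the blocks $y_t[j]$ encode colorings of the disjoint sets $V_{t-j,t}$. Together they give different colors to the two ends of every edge assigned to $t$.
- **(c)** For all $t$ and $j$, we have $y_t[j]=x_{t-j}[j]$.

Conditions (a) and (b) restrict one vector at a time.

*Step 2: the Fourier transform.* Let $\omega$ generate $\mathbb F_p^*$, which has order $r$. For $f\in\mathbb Z_r$, define
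$$\hat x_f=\sum_i\omega^{fi}x_i,\qquad \hat y_f=\sum_i\omega^{fi}y_i. \tag{6}$$
The Vandermonde matrix $(\omega^{fi})$ is invertible, and $\sum_t\omega^{ft}x_{t-j}[j]=\omega^{fj}\hat x_f[j]$. So (c) is equivalent to
$$\hat y_f[j]=\omega^{fj}\hat x_f[j]\quad\text{for all }f,j. \tag{7}$$
For each $f$, this restricts only the pair $(\hat x_f,\hat y_f)$.

*Step 3: integers.* Let $g=r\ell$. Identify $\mathbb F_p$ with $\{0,\dots,p-1\}$, and let $\omega_{fi}$ be the integer representing $\omega^{fi}$. The *code* of a vector $z$ with $g$ coordinates is $\sum_{e=0}^{g-1}z_ep^{3e}$. For every $f\in\mathbb Z_r$, introduce seven integer variables with the following lists.

- $X_f$ and $Y_f$ range over the codes of the vectors allowed by (a) and (b), respectively.
- $\hat X_f$ and $\hat Y_f$ range over the codes of $\{0,\dots,p-1\}^g$.
- $Z_f$ and $Z'_f$ range over the codes of $\{0,\dots,p^2-1\}^g$.
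- $J_f$ ranges over the numbers $\mathrm{code}(\hat x_f)+p^{3g}\,\mathrm{code}(\hat y_f)$ for the pairs satisfying (7) at $f$.

Impose the equations
$$\sum_i\omega_{fi}X_i=\hat X_f+pZ_f,\qquad \sum_i\omega_{fi}Y_i=\hat Y_f+pZ'_f,\qquad J_f=\hat X_f+p^{3g}\hat Y_f .$$
Read the first two in base $p^3$. Each digit is at most $(p-1)^3$ on the left and at most $p^3-1$ on the right, so there are no carries. Hence suitable $Z_f,Z'_f$ exist exactly when (6) holds. All codes are below $p^{3g}$, so suitable $J_f$ exist exactly when (7) holds. The system is therefore solvable if and only if the graph is 3-colorable.

We may take $H=p^{6g}$, and $p^g\le(9p)^r3^{12s}$. All lists can be enumerated in time $(3^sH\nu)^{O(1)}$. For fixed $p$ and large $\nu$, this is at most $2^{\alpha\nu/r}$ with $\alpha$ absolute. □

## 5 Hardness of Selecting Workers with $L$ Skill Levels

We now state our main result.

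**Theorem 3.**

1. *The decision version of Optimal Hiring is W[1]-hard when parameterized by $L$. Neither version can be solved in time $f(L)|I|^{O(1)}$ for a computable $f$, unless FPT = W[1].*
2. *Under ETH, there are constants $\gamma>0$ and $L_0$ such that, for every fixed $L\ge L_0$, neither version can be solved in time $O(|I|^{\gamma L})$ on instances with at most $L$ skill levels. In particular, there is no $f(L)|I|^{o(L)}$-time algorithm.*

*Both statements hold even if $R=1$, all accuracies lie in $(1/2,3/4)$, and all virtual costs lie in $[0,1]$.*

The theorem follows from Theorem 2 and the next lemma.

**Lemma 4 (Reduction).** *A list system with $k$ variables can be transformed in polynomial time into a threshold $\tau$ and a hiring instance that has at most $4k+6$ skill levels and obeys the restrictions of Theorem 3. The system is solvable if and only if $\max_CU(C)\ge\tau$. If it is solvable, a solution can be read off any optimal committee in polynomial time.*

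We first fix notation. Add one variable with list $\{-kH,\dots,kH\}$, and add the equation saying that all variables sum to zero. This preserves solvability. From now on $k$, $H$ and $M$ refer to the enlarged system, so we may use $4k+2$ levels.

Let $\sigma$ be the length of this system, padded if necessary to exceed a large absolute constant. Let $h$ be the odd number in $\{\sigma^3,\sigma^3+1\}$, and put
$$T=\{-2k,\dots,2k\},\qquad N=|T|\,h .$$
The integer $N$ is odd. A vector $v\in\{-h,\dots,h\}^T$ will describe a crowd with $h+v_t$ workers of level $t$. Write $u_i=v_{2i-1}$ for $1\le i\le k$. Call $v$ *consistent* if
$$v_{-t}=-v_t\ \ (0\le t\le2k),\qquad v_{2i}=-v_{2i-1}\ \ (1\le i\le k),\qquad Mu=0. \tag{8}$$
Every solution $u$ of the list system extends to a consistent $v$. Every consistent $v$ satisfies $\sum_tv_t=0$ and $\sum_ttv_t=-2\sum_iu_i=0$.

We need two auxiliary lemmas. The first packs (8) into one equation.

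**Lemma 5.** *We can compute in polynomial time a positive integer $B\le2^{O(N^{2/3})}$ and integers $d_t$, $t\in T$, such that:*

1. *$\sum_td_t=0$, and $|d_t-Bt|\le B/(10N^2)$ for every $t$;*
2. *a vector $v\in\{-h,\dots,h\}^T$ with $\sum_tv_t=0$ is consistent if and only if $\sum_td_tv_t=0$.*

*Proof.* Write (8) as $\lambda_0(v)=\lambda_1(v)=\dots=0$, using $O(\sigma)$ integer linear forms. Each satisfies $|\lambda_j(v)|<\beta:=N2^\sigma+1$. Define the coefficients $e'_t$ by
$$\sum_te'_tv_t=\sum_j\beta^j\lambda_j(v).$$
This sum vanishes exactly when $v$ is consistent, because the first nonzero $\lambda_j(v)$, if there is one, is not divisible by $\beta$. Set
$$e_t=|T|e'_t-\sum_se'_s,\qquad B=10N^2\bigl(1+\max_t|e_t|\bigr),\qquad d_t=Bt+e_t .$$
Property 1 is immediate, and $\log B=O(\sigma(\sigma+\log N))=O(N^{2/3})$.

Since $|\sum_te_tv_t|<B$, the sum $\sum_td_tv_t$ vanishes exactly when both $\sum_ttv_t$ and $\sum_te_tv_t$ do. If $\sum_tv_t=0$, then $\sum_te_tv_t=|T|\sum_te'_tv_t$, which vanishes exactly when $v$ is consistent. Consistency also implies $\sum_ttv_t=0$, so property 2 follows. □

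The second lemma supplies the convex term. Let $Q(v)$ be the sum of $|s+t|$ over all unordered pairs of distinct workers in the crowd described by $v$, where $s$ and $t$ are the levels of the two workers.

**Lemma 6.** *If $v$ is consistent, then $Q(v)=Q(0)+2\sum_{i=1}^ku_i^2$.*

*Proof.* We have
$$2Q(v)=\sum_{s,t\in T}(h+v_s)(h+v_t)|s+t|-2\sum_{t\in T}(h+v_t)|t| .$$
In the part that is linear in $v$, the coefficients of $v_t$ and $v_{-t}$ are equal. This part vanishes because $v_{-t}=-v_t$. The quadratic part is
$$2\sum_{s,t>0}v_sv_t\bigl(s+t-|s-t|\bigr)=4\sum_{s,t>0}v_sv_t\min\{s,t\}=4\sum_{j=1}^{2k}\Bigl(\sum_{t\ge j}v_t\Bigr)^2 .$$
The inner sum is $0$ for odd $j$ and $-u_i$ for $j=2i$. □

*Proof of Lemma 4.* We use the parameters of Sect. 3 for this $N$. Every $o(N)$ below is $O(N^{2/3})$ in absolute value. Set $R=1$ and
$$\delta=2^{-\lceil3N/4\rceil},\qquad \eta=4\theta\delta B=2^{-7N/4+o(N)} .$$
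Define functions $\psi_t$ on $\{0,\dots,2h\}$ by
$$\psi_{2i-1}(h+x)=x^2+\mathbf 1[x\notin S_i]\qquad(1\le i\le k,\ |x|\le h),$$
and $\psi_t=0$ for all other $t$. Each $\psi_t$ is convex: the second difference of $x^2$ is $2$, and that of an indicator is at least $-2$.

The instance has two experts of accuracy $q$ and virtual cost zero. For each $t\in T$, it has $2h$ ordinary workers of accuracy $a+\delta d_t$. The $j$-th of these has virtual cost
$$c_{t,j}=c_0+g_1\delta d_t+g_2\delta^2d_t^2+\eta\bigl(\psi_t(j)-\psi_t(j-1)\bigr).$$
There are $2N+2$ workers and at most $4k+2$ levels. The ordinary accuracies are within $2^{-\Omega(N)}$ of $a$, and their costs are within $2^{-\Omega(N)}$ of $c_0=\Theta(N^{-3/2})$. So the restrictions of Theorem 3 hold. Section 3 applies with
$$\xi=2N\delta\max_t|d_t|=2^{-3N/4+o(N)}.$$
Define
$$U_1=U_0+z_0+\eta\sum_t\psi_t(0),\qquad U_2=U_1+\frac\eta2Q(0),\qquad \tau=U_2-\frac\eta2 .$$
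All these numbers are rationals computable in time polynomial in $N$, and $N=O(\sigma^4)$.

By convexity, $c_{t,j}$ is nondecreasing in $j$. The experts are free and cannot lower the gain. So among committees with $h+v_t$ workers of each level $t$, a best one takes both experts and the first $h+v_t$ workers of each level. Denote its utility by $U(v)$. We distinguish three cases.

*Case 1: $\sum_tv_t\ne0$.* The crowd does not have size $N$. Lemma 1 gives $U(v)\le U_0-\Omega(N^{-5/2})$, while $|\tau-U_0|\le2^{-\Omega(N)}$. Hence $U(v)<\tau$.

In the remaining cases, the crowd $C$ has size $N$. Put $D=\sum_td_tv_t$. Since $\sum_td_t=0$, we have $\varepsilon(C)=\delta D$. Let $t(i)$ be the level of worker $i$. Subtracting the costs from the formula of Lemma 2 gives
$$\begin{aligned}U(v)={}&U_1-g_2\delta^2D^2+z_1\delta D+\theta\delta\sum_{\{i,j\}\subseteq C}\bigl|D-2d_{t(i)}-2d_{t(j)}\bigr|\\&-\eta\sum_t\psi_t(h+v_t)+\mathrm{err},\qquad|\mathrm{err}|\le2^{-9N/4+o(N)} .\end{aligned} \tag{9}$$

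*Case 2: $\sum_tv_t=0$ and $v$ is not consistent.* By Lemma 5, $D$ is a nonzero integer, so $g_2\delta^2D^2\ge2^{-3N/2-o(N)}$. Every later term of (9) has absolute value at most $2^{-7N/4+o(N)}$, and so does $\tau-U_1$. Hence $U(v)<\tau$.

*Case 3: $v$ is consistent.* Now $D=0$. In the sum over pairs, replace each $d_t$ by $Bt$. By Lemma 5, this changes (9) by at most
$$2\theta\delta\binom N2\frac{2B}{10N^2}\le\frac\eta{20}.$$
By Lemma 6, the resulting term is
$$\frac\eta2Q(v)=\frac\eta2Q(0)+\eta\sum_iu_i^2.$$
These squares cancel the squares in the functions $\psi_t$. Since $|\mathrm{err}|\le\eta/20$, we obtain
$$\Bigl|\,U(v)-U_2+\eta\cdot\#\{i:u_i\notin S_i\}\Bigr|\le\frac\eta{10}.$$

Thus $U(v)\ge\tau$ exactly when $v$ is consistent and $u_i\in S_i$ for all $i$. Such a $v$ exists exactly when the list system is solvable. In that case, the headcounts of any optimal committee give a vector with $U(v)\ge\tau$, and hence a solution $u$. □

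*Proof of Theorem 3.* By Lemma 4, an algorithm for either version decides List System. For the search version, we read $u$ off the returned committee and test whether it is a solution. Statement 1 now follows from Theorem 2.

For statement 2, fix a large $L$. By Bertrand's postulate, there is a prime $p\in[L/58,L/29]$. Then $r=p-1$ satisfies $r\ge L/60$ and $28r+6\le L$.

Take a $\nu$-vertex graph of maximum degree at most four, with $\nu$ large. Theorem 2 and Lemma 4 turn it into a hiring instance with at most $L$ levels. This takes time at most $2^{\alpha'\nu/L}$ for an absolute constant $\alpha'$, and the same bound holds for $|I|$. An $O(|I|^{\gamma L})$-time algorithm would therefore decide 3-colorability in time
$$O\bigl(2^{\alpha'\nu/L}+2^{\alpha'\gamma\nu}\bigr).$$
For $\gamma=\epsilon_0/\alpha'$ and $L\ge\alpha'/\epsilon_0$, this contradicts Theorem 1. □

**Corollary 1.** *The running-time lower bounds of Theorem 3 apply to the hiring function of [10, Mechanism 1], even if all costs are independent and uniform on $[0,1]$.*

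*Proof.* For this distribution, the ironed virtual cost is twice the reported cost. Let worker $i$ report $c_i/2$. □

*Remark.* In our instances, some optimal committee consists of both experts and exactly $N$ ordinary workers, because $v=0$ beats every vector of Case 1. The accuracy of any committee of this form can be computed exactly in polynomial time. By (3) and (5), we need only a simple-majority probability, which dynamic programming provides, and $O(N^2)$ explicit terms. Choosing a committee is thus hard for a reason separate from the #P-hardness of evaluating one.

## 6 A Faster Algorithm for $L$ Skill Levels

Theorem 3 leaves room for a constant factor in the exponent, and some of it can be gained. Let level $\ell$ have $n_\ell$ workers of accuracy $a^{(\ell)}$. The algorithm of [10] stores a whole distribution for each vector of headcounts. We instead share partial sums among all these vectors.

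**Theorem 4.** *An optimal committee can be found in time $(2n/L+1)^L\,|I|^{O(1)}$.*

*Proof.* Among committees containing a worker of accuracy one, a best one consists of the cheapest such worker alone. We compare with this committee at the end, and may thus assume that all accuracies are below one.

The *margin* of a level is its number of correct answers minus its number of wrong answers. Let $p_\ell(s\mid w)$ be the probability that $w$ workers of level $\ell$ have margin $s$. For $|s_\ell|\le n_\ell$, define
$$F_0(s_1,\dots,s_L)=\operatorname{sgn}\Bigl(\prod_{\ell=1}^L\Bigl(\frac{a^{(\ell)}}{1-a^{(\ell)}}\Bigr)^{s_\ell}-1\Bigr).$$
Voting with log-odds weights is optimal [13], so the gain of a committee is the expectation of $F_0$ at its margins. For $\ell=1,\dots,L$, compute the table
$$F_\ell(w_1,\dots,w_\ell,s_{\ell+1},\dots,s_L)=\sum_{s_\ell}p_\ell(s_\ell\mid w_\ell)\,F_{\ell-1}(w_1,\dots,w_{\ell-1},s_\ell,\dots,s_L),$$
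where $0\le w_j\le n_j$. By independence, $F_L(w)$ is the gain of a committee with headcounts $w$. Return the $w$ that maximizes $R\,F_L(w)$ minus the total cost of the $w_\ell$ cheapest workers of each level.

Each table has at most $\prod_\ell(2n_\ell+1)\le(2n/L+1)^L$ entries. Each entry takes polynomially many operations on rationals of polynomial length. □

## 7 Conclusion

We studied how far the algorithm of [10] for $L$ skill levels can be improved. Its exponent can be lowered from $2L$ to $L+O(1)$. Under ETH, the exponent of every exact algorithm is $\Omega(L)$, and the problem is W[1]-hard in $L$.

Our reduction uses exponentially small differences in utility, so it does not rule out fast approximation. It also uses different prices within a level, and the case of one price per level remains open. Another question is the best constant in front of $L$ in the exponent.
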